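\documentclass[11pt,twoside]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Long-Term Fairness in Multi-Agent Selection with Positive Reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Admission decisions influence who applies in the future, so a selection policy can steer the composition of its own applicant pool. Puranik, Guldogan, Madhow and Pedarsani studied this effect for ranked institutions that share one pool. Their main theorem states that, when two groups have the same score distribution, the \emph{Multi-agent Fair-Greedy} policy drives the pool and the admissions of every institution to a common fairness target. In this paper, we give a self-contained proof of that theorem in about one page. We do not compute any optimal action. Instead, we track the surplus of minority admissions accumulated by the top $k$ institutions, and bound it by asking whether an institution would gain from exchanging its marginal applicants. One drift inequality then gives convergence, exactly in the large-pool limit and to any prescribed accuracy for sufficiently large random pools. An example shows that exact convergence can fail at every finite pool size.
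\end{abstract}

\section{Introduction}

Selection processes such as hiring and college admissions are repeated over many years, and their outcomes affect the population that takes part in them. A rule that looks fair in a single round can therefore do harm over time~\citep{liu2018}. The same feedback can also be put to use: if admitting members of an under-represented group encourages others to apply, a small preference today may produce a balanced pool later.

\citet{puranik2024} formalize this idea of \emph{positive reinforcement} for several institutions that select from a common pool in rank order. Under their Multi-agent Fair-Greedy (MFG) policy, each institution trades the scores of its admitted applicants against its deviation from a target minority proportion $\alpha$. Their main result (Theorem~2 of that paper) has four parts: the overall admitted proportion lies strictly between the applicant proportion and $\alpha$; the target is the unique fixed point; the pool converges to it; and so do the admissions of each institution.

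The difficulty is that each institution sees a pool already altered by those ranked above it. The original proof handles this by describing the policy explicitly. It solves for the score-maximizing actions, writes each MFG action as a convex combination after a case analysis of the feasibility constraints, unrolls the resulting recursion into sums of products of the mixing coefficients, and telescopes. Further arguments show that the coefficients are nondegenerate, and treat the dynamics near and far from the target separately. We show that these steps can be bypassed, because the sign of the marginal utility already contains what is needed.

\paragraph*{Contributions}
\begin{itemize}
\item We replace the description of the policy by one exchange argument (Lemma~\ref{lem:surplus}). It gives the direction of the drift, a uniform lower bound on its size, and control of each individual institution.
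\item We deduce all four parts of the theorem (Theorem~\ref{thm:main}), keeping the randomness of the pool. Appendices~\ref{app:lemma} and~\ref{app:theorem} contain the whole proof. Beyond elementary calculus and probability, it uses only the fact that a nonnegative supermartingale converges.
\item As by-products, we show that the large-pool limit is necessary for exact convergence (Proposition~\ref{prop:finite}), and that the proof covers some variations of the model which were previously only simulated.
\end{itemize}

\section{Related Work}

The delayed effects of fairness constraints are studied in a one-step model by \citet{liu2018}, and through the long-run qualification of the groups by \citet{mouzannar2019} and \citet{zhang2020}. \citet{pokharel2025} consider meritocratic selection with limited capacity, and show that chance alone can separate identical groups in a finite population. In these works the qualifications of the groups evolve, whereas here it is their shares of the pool that evolve.

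The pool update is a stochastic approximation scheme in the sense of \citet{robbins1951}. Our convergence step, which turns a squared distance into a supermartingale, is the classical method of \citet{gladyshev1965} and \citet{robbins1971}; see \citet{vidyasagar2022} for an account. It is also well known that a scheme with persistent bias can in general only be expected to reach a neighborhood of its target; see \citet{dieuleveut2023}. We claim no novelty for this method, and write out the few lines that we need.

\textit{Closest prior work:} The Fair-Greedy policy and its convergence for one institution are due to \citet{puranik2022}. The multi-agent model and the theorem proved here are due to \citet{puranik2024}, whose proof is the only earlier one we know of. Several of our ingredients appear there. Their Lemma~2 identifies the marginal reward with the difference of the two admission cutoffs, and the sum that we call the surplus occurs in their formula for the score-maximizing action. Their appendices also reason about the sign of this sum and the order of the cutoffs, and use a squared distance and Chebyshev's inequality. Our departure is to run the induction directly on the surplus, with a quantitative margin. This removes the need for their Theorem~1 and Lemma~1. It also supplies a uniform bound on the drift, which their convergence argument requires but for which only the strict sign is checked.

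\section{Modeling and Analyzing Multi-Agent Selection}
\label{sec:model}

We first recall the model of \citet{puranik2024}. In round $t$, a fraction $s_t$ of the applicants belongs to group $0$ (the minority) and the rest to group $1$. Institutions $1,\dots,K$ select in this order. Institution $k$ admits a fraction $c_k>0$ of the whole pool. We write $\bar c_k=c_1+\dots+c_k$ and assume $\bar c_K<1$. The action of an institution is the share $a$ of its seats given to group $0$, and within each group it takes the best remaining applicants. The fairness target is $\alpha\in[0,1]$. We omit $t$ when discussing a single round.

\begin{assumption}\label{asm:large}
The expected number of applicants $N$ is large, and the empirical score distribution of each group is replaced by its population distribution.
\end{assumption}

\begin{assumption}\label{asm:identical}
Both groups have the same score distribution, with distribution function $F$.
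\end{assumption}

The original analysis works with the mean, the density and the inverse of $F$. We need only that the mean is finite and that $F$ is continuous and strictly increasing on an interval carrying all its mass. The score at relative rank $u$ from the top of either group is then $Q(u)=F^{-1}(1-u)$, which is integrable, continuous and strictly decreasing on $(0,1)$. We define $Q(0)$ and $Q(1)$ as limits, possibly infinite.

\paragraph*{Multi-agent Fair-Greedy policy}
Let $0<s<1$, and let $u_k$ and $v_k$ be the fractions of groups $0$ and $1$ admitted by the first $k$ institutions, with $u_0=v_0=0$. If institution $k$ takes action $a$, then
\[
u_k=u_{k-1}+\frac{c_ka}{s},\qquad v_k=v_{k-1}+\frac{c_k(1-a)}{1-s}.
\]
The action is feasible if $a\in[0,1]$ and $u_k,v_k\le1$. Since $\bar c_k<1$, the feasible actions form a nonempty compact interval. The utility of the institution is its average admitted score minus a fairness loss with weight $\lambda$:
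\[
U_k(a)=\frac{s}{c_k}\int_{u_{k-1}}^{u_k}Q(x)\,\mathrm{d}x+\frac{1-s}{c_k}\int_{v_{k-1}}^{v_k}Q(x)\,\mathrm{d}x-\lambda(a-\alpha)^2 .
\]
By the fundamental theorem of calculus,
\begin{equation}\label{eq:marginal}
U_k'(a)=Q(u_k)-Q(v_k)+2\lambda(\alpha-a),
\end{equation}
where the derivative is one-sided, and possibly infinite, at an endpoint. This is strictly decreasing in $a$, so $U_k$ has a unique feasible maximizer $\pi^k$. Under the MFG policy the institutions play $\pi^1,\dots,\pi^K$ in turn. If $s\in\{0,1\}$, only one group is present and $\pi^k=s$ for all $k$. The \emph{weighted policy} is the minority share of all admissions, $\pi^W=\sum_kc_k\pi^k/\bar c_K$.

\paragraph*{Resource pool evolution}
The state $s_t$ is drawn around a mean parameter $\theta_t\in\mathcal C=[\epsilon,1-\epsilon]$, where $\epsilon>0$ is small. Under \emph{pure positive reinforcement},
\begin{equation}\label{eq:update}
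\theta_{t+1}=[\theta_t+\eta_th_t]_{\mathcal C},\qquad h_t=\pi_t^W-s_t,
\end{equation}
where $\eta_t>0$ are deterministic step sizes and $[\cdot]_{\mathcal C}$ denotes projection onto $\mathcal C$. Let $\mathcal H_t$ be the history before $s_t$ is drawn. All that we use about the law of $s_t$ is a deterministic bound
\[
\E\big[(s_t-\theta_t)^2\mid\mathcal H_t\big]\le\sigma_t^2 .
\]
In the original model the group sizes are independent Poisson variables with means $\theta_tN$ and $(1-\theta_t)N$, and we may take $\sigma_t^2=1/N$.\footnote{Given a total of $N_t=n\ge1$ applicants, $ns_t$ is binomial with parameters $n$ and $\theta_t$, so the mean square error is at most $1/(4n)\le1/(n+1)$. An empty round leaves $\theta_t$ unchanged. We record it as $s_t=0$, which has the same effect, and the bound $1/(n+1)$ still holds. Finally, $\E[1/(N_t+1)]=(1-e^{-N})/N$.} The \emph{large-pool limit} is the case $\sigma_t=0$, that is, $s_t=\theta_t$. This is the regime in which \citet{puranik2024} conclude convergence, in the last step of their proof.

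\paragraph*{Cumulative surplus}
Define the minority admissions of the first $k$ institutions in excess of the proportional share by
\[
d_k=\sum_{j=1}^kc_j(\pi^j-s),\qquad d_0=0 .
\]
This one number determines both cutoffs of institution $k$, and its last value determines the drift. Indeed, under the MFG policy,
\begin{equation}\label{eq:surplus}
u_k=\bar c_k+\frac{d_k}{s},\qquad v_k=\bar c_k-\frac{d_k}{1-s},\qquad \pi^W-s=\frac{d_K}{\bar c_K}.
\end{equation}
Suppose that $s<\alpha$. The first institution to leave only a small surplus would be well short of the target, while one more minority admission would cost it almost nothing in score. It would therefore not be acting optimally. The next lemma makes this precise.

\begin{lemma}\label{lem:surplus}
Let Assumptions~\ref{asm:large} and~\ref{asm:identical} hold and let $\lambda>0$. For every $\delta>0$ there is $\rho\in(0,1)$ such that, for all $s$ and all $k=1,\dots,K$,
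\begin{align*}
\delta\le s\le\alpha-\delta&\quad\Longrightarrow\quad d_k>\rho\ \text{ and }\ \pi^k<\alpha,\\
\alpha+\delta\le s\le1-\delta&\quad\Longrightarrow\quad d_k<-\rho\ \text{ and }\ \pi^k>\alpha .
\end{align*}
\end{lemma}
The proof is given in Appendix~\ref{app:lemma}.

We can now state the main theorem of \citet{puranik2024}, with the role of the pool size made explicit.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:large} and~\ref{asm:identical} hold and let $\lambda>0$.
\begin{enumerate}
\item[(i)] If $0<s_t<\alpha$, then $\pi_t^W\in(s_t,\alpha)$. If $\alpha<s_t<1$, then $\pi_t^W\in(\alpha,s_t)$.
\item[(ii)] The target $\alpha$ is a fixed point of $s\mapsto\pi^W$, and there is no other in $(0,1)$.
\item[(iii)] Let $\alpha\in\mathcal C$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. In the large-pool limit, $s_t=\theta_t\to\alpha$. More generally, for every $\delta>0$ there is $\sigma>0$ such that, if $\sigma_t\le\sigma$ for all large $t$, then
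\begin{equation}\label{eq:limit}
\limsup_{t\to\infty}|\theta_t-\alpha|\le2\delta\ \text{ almost surely},\qquad \limsup_{t\to\infty}\E|s_t-\alpha|\le3\delta .
\end{equation}
\item[(iv)] In every round, $|\pi_t^k-\alpha|\le|s_t-\alpha|/c_k$ for all $k$. Hence the admission proportion of every institution approaches $\alpha$ together with the pool.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{app:theorem}.

\begin{remark}
The bounds \eqref{eq:limit} apply to every Poisson pool with $N\ge\sigma^{-2}$. They also give $\theta_t\to\alpha$ almost surely whenever $\sigma_t\to0$, however slowly. In the large-pool limit itself no probability is needed. Once $\eta_t\le1$, part (i) makes $\theta_t$ move monotonically towards $\alpha$. If its limit fell short of $\alpha$, Lemma~\ref{lem:surplus} would make each step at least $\rho\eta_t$ long, contradicting $\sum_t\eta_t=\infty$.
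\end{remark}

\begin{remark}
Three conditions above are implicit in the original statement, and none can be dropped. Parts (i) and (ii) must exclude $s\in\{0,1\}$, where $\pi^W=s$. Part (iii) needs $\alpha\in\mathcal C$, since $\theta_t\in\mathcal C$. Finally, the regularity of $F$ matters even for $K=1$. If all scores are equal, then $\pi^W=\alpha$ whenever this is feasible. If $Q$ has a jump of size $J$ at $c_1$, then every $s$ with $2\lambda|s-\alpha|\le J$ is a fixed point.
\end{remark}

\paragraph*{Can a finite pool reach the target exactly?}
At a fixed finite $N$, the state $s_t$ keeps fluctuating because it is resampled in each round. One might still hope that $\theta_t$ converges to $\alpha$. However, the drift is a nonlinear function of $s_t$, so its mean need not vanish at $\theta_t=\alpha$. The following example, which is not used in the proof of Theorem~\ref{thm:main}, shows that the tolerance in \eqref{eq:limit} cannot be removed.

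\begin{proposition}\label{prop:finite}
Let $K=1$, $c_1=1/2$, $\lambda=1/4$ and $\epsilon<\alpha<1/2$, with scores uniform on $[0,1]$ and step sizes as in Theorem~\ref{thm:main}. If the states in \eqref{eq:update} come from a Poisson pool with any fixed $N>0$, then $\mathbb P(\theta_t\to\alpha)=0$.
\end{proposition}
The proof is given in Appendix~\ref{app:finite}.

\section{Variations on the Reinforcement Model}

The proof of Theorem~\ref{thm:main}(iii) uses only two properties of the feedback: $|h_t|\le1$, and $h_t>\rho$ or $h_t<-\rho$ on the two respective intervals of Lemma~\ref{lem:surplus}. Parts (iii) and (iv) therefore extend to the following variations, which \citet{puranik2024} explore by simulation.

\paragraph*{Order-based positive reinforcement}
Here $h_t$ is replaced by $\operatorname{sign}(h_t)|h_t|^\beta$ for some $\beta>0$. Both properties hold with $\rho^\beta$ in place of $\rho$.

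\paragraph*{Weighted positive reinforcement}
Here the feedback is $\sum_kz_k(\pi^k-s)$, for positive weights $z_k$ that sum to one. Suppose that the influence per seat $q_k=z_k/c_k$ is nonincreasing in $k$, and put $q_{K+1}=0$. Summation by parts writes the feedback as $\sum_k(q_k-q_{k+1})d_k$. The coefficients are nonnegative and sum to $q_1\ge1/\bar c_K>1$, so both properties hold.

\paragraph*{Institution-specific fairness weights}
If institution $k$ has its own weight $\lambda_k>0$, the whole proof applies with $\lambda_k$ in place of $\lambda$.

\section{Conclusion}

The convergence of the MFG policy follows from one property: when a group is below its target, the top $k$ institutions together admit more than its proportional share, for every $k$, while none of them reaches the target. This property can be read off the marginal utility without solving for the policy. The argument does rely on identical score distributions, since it needs zero surplus to mean equal cutoffs. It would be interesting to find an equally direct treatment of distinct score distributions, and of weighted reinforcement with arbitrary weights.

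\newpage
\appendix
\section*{Appendices}

\section{Bounding the surplus under MFG policy}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:surplus}]
Choose $\rho\in(0,1)$ so small that, for every $k$, we have $\bar c_k\pm\rho/\delta\in(0,1)$ and
\begin{equation}\label{eq:rho}
0<Q(\bar c_k-\rho/\delta)-Q(\bar c_k+\rho/\delta)<2\lambda(\delta-\rho/c_k).
\end{equation}
This is possible because, as $\rho\to0$, the middle expression tends to $0$ and the right one to $2\lambda\delta$. The choice does not involve $s$ or $\alpha$. Swapping the names of the groups replaces $(s,\alpha,\pi^k,d_k)$ by $(1-s,1-\alpha,1-\pi^k,-d_k)$, so it suffices to treat $\delta\le s\le\alpha-\delta$. Both $s$ and $1-s$ are then at least $\delta$.

Suppose that $d_k\le\rho$ for some $k\ge1$, and take the first such $k$. Then $d_{k-1}\ge0$, so $c_k(\pi^k-s)=d_k-d_{k-1}\le\rho$. Together with \eqref{eq:surplus}, this gives
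\[
\alpha-\pi^k\ge\delta-\rho/c_k>0,\qquad u_k\le\bar c_k+\rho/\delta<1,\qquad v_k\ge\bar c_k-\rho/\delta .
\]
Since $\pi^k<1$ and $u_k<1$, a small increase of $\pi^k$ is feasible. By \eqref{eq:marginal} and \eqref{eq:rho}, $U_k'(\pi^k)>0$, which contradicts optimality. Hence $d_k>\rho$ for all $k\ge1$.

It follows from \eqref{eq:surplus} that $v_k<u_k\le1$. If $\pi^k\ge\alpha$, then $\pi^k>0$ and $v_k<1$, so a small decrease of $\pi^k$ is feasible. By \eqref{eq:marginal}, $U_k'(\pi^k)\le Q(u_k)-Q(v_k)<0$, which again contradicts optimality. Hence $\pi^k<\alpha$.
\end{proof}

\section{Convergence of the pool and the admissions under MFG policy}
\label{app:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) For $0<s<\alpha$, apply Lemma~\ref{lem:surplus} with $\delta=\min(s,\alpha-s)$. Then $d_K>0$ gives $\pi^W>s$, and $\pi^k<\alpha$ for all $k$ gives $\pi^W<\alpha$. The other case is symmetric.

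\medskip\noindent
(ii) Let $s=\alpha\in(0,1)$; the cases $\alpha\in\{0,1\}$ are trivial. If $d_{k-1}=0$, the action $a=\alpha$ gives $u_k=v_k=\bar c_k$, so it is feasible and \eqref{eq:marginal} vanishes. Thus $\pi^k=\alpha$ and $d_k=0$. By induction, $\pi^W=\alpha$. Part (i) excludes other fixed points in $(0,1)$.

\medskip\noindent
(iii) We may assume $2\delta\le\epsilon$. Take $\rho$ from Lemma~\ref{lem:surplus}, set $\sigma^2=\rho\delta^2/4$, and start counting time at a round from which $\sigma_t\le\sigma$. Let $I=[\alpha-2\delta,\alpha+2\delta]$, and let $e_t=\theta_t-[\theta_t]_I$ be the signed distance of $\theta_t$ from $I$.

Suppose that $e_t<0$, so that $2\delta\le\theta_t<\alpha-2\delta$. If $|s_t-\theta_t|\le\delta$, then $h_t=d_K/\bar c_K>\rho$ by Lemma~\ref{lem:surplus}. By Chebyshev's inequality, the opposite event has conditional probability at most $\rho/4$, and on it we still have $h_t\ge-1$. Therefore
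\[
\E[h_t\mid\mathcal H_t]\ge\rho-(1+\rho)\rho/4\ge\rho/2 .
\]
Symmetrically, $\E[h_t\mid\mathcal H_t]\le-\rho/2$ when $e_t>0$.

Since $\alpha\in\mathcal C$, projection onto $\mathcal C$ does not increase the distance to $\alpha$, and hence does not increase the distance to $I$. Thus $|e_{t+1}|\le|\theta_t+\eta_th_t-[\theta_t]_I|=|e_t+\eta_th_t|$. Squaring and using $|h_t|\le1$, we obtain
\[
\E[e_{t+1}^2\mid\mathcal H_t]\le e_t^2-\rho\eta_t|e_t|+\eta_t^2 .
\]
This says that
\[
M_t=e_t^2+\rho\sum_{i<t}\eta_i|e_i|+\sum_{i\ge t}\eta_i^2
\]
is a supermartingale. A nonnegative supermartingale converges almost surely to a finite limit~\citep[Chapter~11]{williams1991}. Consequently, almost surely, $\sum_t\eta_t|e_t|$ is finite and $e_t^2$ converges. Since $\sum_t\eta_t=\infty$, the limit of $e_t^2$ is $0$.

The first bound in \eqref{eq:limit} now follows from $|\theta_t-\alpha|\le2\delta+|e_t|$. The second follows because $\E|e_t|\to0$ by bounded convergence and $\E|s_t-\theta_t|\le\sigma\le\delta$. In the large-pool limit these bounds hold for every $\delta$, so $s_t=\theta_t\to\alpha$.

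\medskip\noindent
(iv) If $s\in\{0,\alpha,1\}$, then $\pi^k=s$ and the bound is clear. Otherwise, Lemma~\ref{lem:surplus} shows that the numbers $\pi^j-\alpha$ all have the same sign. By (i),
\[
c_k|\pi^k-\alpha|\le\Big|\sum_{j=1}^Kc_j(\pi^j-\alpha)\Big|=\bar c_K|\pi^W-\alpha|\le|s-\alpha| .\qedhere
\]
\end{proof}

\section{Residual bias in a finite pool}
\label{app:finite}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
Here $Q(u)=1-u$, and \eqref{eq:marginal} reads $2U_1'(a)=\frac{s-a}{s(1-s)}+\alpha-a$. Its zero satisfies
\[
a-s=(\alpha-s)w(s),\qquad w(s)=\frac{s(1-s)}{1+s(1-s)} .
\]
This action is feasible because $|a-s|\le\min(s,1-s)$. Hence $h_t=(\alpha-s_t)w(s_t)$, which also holds when $s_t\in\{0,1\}$. The function $w$ is strictly concave and symmetric about $1/2$.

Let $B$ be binomial with parameters $n\ge1$ and $\theta$, and put $b_n(\theta)=\E\,w(B/n)$. Differentiating the binomial probabilities shows that, at $\theta=\alpha$,
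\[
\E\big[(\alpha-B/n)\,w(B/n)\big]=-\frac{\alpha(1-\alpha)}{n}\,b_n'(\alpha).
\]
We have $b_1=0$. For $n\ge2$, $b_n''$ is $n(n-1)$ times an average of second differences of $w$, so it is negative. By symmetry $b_n'(1/2)=0$, and thus $b_n'(\alpha)>0$. Averaging over the Poisson pool size $n$, we find that the continuous function $H(\theta)=\E[h_t\mid\theta_t=\theta]$ satisfies $H(\alpha)<0$.

The partial sums of $\sum_t\eta_t(h_t-H(\theta_t))$ form a martingale bounded in $L^2$, and so converge almost surely~\citep[Chapter~12]{williams1991}. On the event $\theta_t\to\alpha$, the projection in \eqref{eq:update} is eventually inactive, so $\sum_t\eta_th_t$ converges. On the same event $H(\theta_t)\to H(\alpha)<0$, so $\sum_t\eta_tH(\theta_t)=-\infty$. The event therefore has probability zero.
\end{proof}

\end{document}
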